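Claude

*Autonomous unpublished manuscript*

Research Article

# How far outliers reach in varying coefficient partially functional linear regression with a Gaussian predictor: exponential squared loss versus median regression

**Abstract:** We ask whether outliers located at one value of the index variable can spoil the fit elsewhere in a varying coefficient partially functional linear regression model. The fit uses cubic splines with equally spaced knots and estimated principal components, and the functional predictor is Gaussian and independent of the other covariates. For symmetric unimodal errors and a small enough fraction of outliers, a global maximizer of the exponential squared criterion keeps the damage local. Its pointwise error, truncated at one, is bounded through an exponentially weighted count of nearby outliers, whatever their size. Median regression has no such property, even when the only varying coefficient is an intercept. If a constant $\kappa$ is added to the responses in a window slightly wider than one knot interval, then, as $\kappa\to\infty$, the fit diverges on every knot interval and so does the estimated slope function. For errors of finite variance, we show that the disturbance is attenuated by the asymptotic factor $2-\sqrt3$ per knot interval.

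**Keywords:** exponential squared loss function, median regression, cubic splines, clustered outliers, breakdown, uniform convergence rates

**MSC 2020:** 62G35, 62G08, 41A15

## 1 Introduction

A varying coefficient model [1] lets the effect of each covariate change with an index variable such as time, age or moisture. Gross errors may cluster along the same variable, for instance when an instrument fails over part of its range. No method can recover the coefficients where all the responses are wrong. One would still hope to trust the fit elsewhere, especially if it combines a robust loss with a locally supported basis.

We examine this hope in the varying coefficient partially functional linear regression model (VCPFLRM) of Peng et al. [2],

$$Y=Z^T\beta_0(U)+\int_0^1\alpha_0(t)X(t)\,dt+\varepsilon. \tag{1}$$

Here $U\in[0,1]$, $Z\in\mathbb R^p$, and $X$ is a random curve. The model was fitted by least squares in [2] and by quantile regression in [3]. Sun and Liu [4] fitted it with the exponential squared loss (ESL) of Wang et al. [5]. They compared the three methods, using cubic splines, after adding a constant $\kappa$ to some of the responses. In those experiments median regression was nearly as resistant as ESL. The positions of the outliers play no part in their analysis.

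Existing theory does not appear to say how far such outliers reach. Convergence rates for robust spline estimators are given in [4,6,7], and uniform rates for partitioning-based M-estimators in [8], for samples that follow the model. Hammouda et al. [9] bound the error of the ESL estimator under adversarial contamination in linear regression. The breakdown results of Ellis and Morgenthaler [10] and Mizera and Müller [11] determine when the whole coefficient vector of median regression becomes unbounded. For a spline this can be caused by a single coefficient, so it does not distinguish local from global failure.

Our aim is to settle the question for ESL and for median regression when $X$ is Gaussian and independent of $(Z,U)$. The two methods turn out to differ sharply. First, for symmetric unimodal errors, ESL confines the damage to a neighborhood of the outliers, even if a small fixed fraction of the sample is corrupted. Second, already for $p=1$ and $Z\equiv1$, a cluster containing a vanishing fraction of the sample can ruin median regression on the whole domain, and can ruin its slope estimate too. The same is true of Huber's estimator. Thus a bounded score and a local basis do not together make an estimator locally robust.

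Several ideas are borrowed. Exponential decay for linear spline projections is classical [12]. The link between best $L^1$ approximation and interpolation at canonical points is developed by Micchelli [13]. The number $2-\sqrt3$ comes from Schoenberg's cardinal interpolation [14], and $L^1$ approximation of jumps is studied in [15]. What we add to this theory is that an infinite oscillating tail attracts nearby $L^1$ minimizers, so that it survives a random design, noise and the fitted functional term. We also use Widman's hole-filling device [16] and a blow-up argument of the kind familiar from elliptic regularity.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Estimation procedure

Let $(Y_i,Z_i,U_i,X_i)$, $i=1,\dots,n$, be independent observations from (1). Divide $[0,1]$ into $k$ equal knot intervals $I_0,\dots,I_{k-1}$, and let $\mathcal S$ be the corresponding space of twice continuously differentiable cubic splines. Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat K=n^{-1}\sum_iX_i\otimes X_i$, and put $V_i=(\langle X_i,\hat\phi_j\rangle)_{j\le m}$. For a fixed $h>0$, the criterion of [4] is

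$$Q_n(s,\gamma)=\sum_{i=1}^n\exp\Big\{-\frac{(Y_i-Z_i^Ts(U_i)-V_i^T\gamma)^2}{h}\Big\},\qquad s\in\mathcal S^p,\ \gamma\in\mathbb R^m. \tag{2}$$

An *ESL fit* is any $(\hat\beta,\hat\gamma)$ with $Q_n(\hat\beta,\hat\gamma)\ge\sup Q_n-1$. Such fits always exist, and they include all global maximizers. No bound is imposed on the parameters.

For a loss function $\ell$, an *$\ell$-fit* is any minimizer of

$$\sum_{i=1}^n\ell\big(Y_i-Z_i^Ts(U_i)-V_i^T\gamma\big). \tag{3}$$

Median regression is the case $\ell(x)=|x|$. For every fit, the slope estimate is $\hat\alpha=\sum_{j\le m}\hat\gamma_j\hat\phi_j$.

A *contamination* replaces $(Y_i,Z_i)$ by arbitrary values for $i$ in a set $\mathcal O$ of size $\iota$. Both the set and the values may depend on the entire sample.

## 3 Theoretical results

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the outlying values. We write "w.h.p." for "with probability tending to one". The conditions are as follows.

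**(C1)** $U$ has a continuous positive density on $[0,1]$. Almost surely, $E(\|Z\|^4\mid U)\le C$ and the eigenvalues of $E(ZZ^T\mid U)$ are at least $c$.

**(C2)** $X$, $(Z,U)$ and $\varepsilon$ are independent. The curve $X$ is a centered Gaussian element of $L^2[0,1]$ with positive definite covariance operator, and $\alpha_0\in L^2[0,1]$.

**(C3)** $\varepsilon$ has a unimodal density symmetric about zero, and $E|\varepsilon|^\nu<\infty$ for some $\nu>0$.

**(C4)** The components of $\beta_0$ are Hölder smooth of order $r\in(0,4]$.

**(C5)** $k\to\infty$, $m\to\infty$ and $(k+m)^3\log n=o(n)$.

Condition (C3) covers the normal, $t$, contaminated normal and Cauchy errors used in [4]. The orders of $k$ and $m$ in Theorem 1 of [4] satisfy (C5). No eigenvalue spacing and no smoothness of $\alpha_0$ are needed. Put $b_n^2=\sum_{j>m}\hat\lambda_j\langle\alpha_0,\hat\phi_j\rangle^2$, which is at most $C/m$ w.h.p.

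**Theorem 1.** *Assume (C1)–(C5). There are constants $c_0,c,C>0$ such that the following holds w.h.p., simultaneously for all contaminations with $\iota\le c_0n$ and all ESL fits to the contaminated data. For every $u\in[0,1]$,*

$$\min\{1,\|\hat\beta(u)-\beta_0(u)\|^2\}\le C\Big\{\frac kn\sum_{i\in\mathcal O}e^{-ck|u-U_i|}+\frac{k\log n}{n}\Big(1+\frac{m\iota}{n}\Big)+k^{-2r}\Big\}. \tag{4}$$

*Moreover,*

$$\frac1n\sum_{i=1}^n\langle X_i,\hat\alpha-\alpha_0\rangle^2\le C\Big\{\frac\iota n+\frac{(k+m)\log n}{n}+k^{-2r}+b_n^2\Big\}. \tag{5}$$

**Remark 1.** Consider the points at distance at least $C(\log n)/k$ from all outliers, with $C$ large. The ESL fit is uniformly consistent on this set even when $\iota$ is of order $n$. If $r>1$, $k\asymp(n/\log n)^{1/(2r+1)}$ and $\iota=O(n/m)$, its uniform error there is of order at most $(\log n/n)^{r/(2r+1)}$. This is the optimal uniform rate with no outliers and no functional term [17].

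For the second result, let $p=1$ and $Z\equiv1$. Choose a nonrandom $j_0$ with $\min(j_0,k-j_0)\to\infty$, and replace $Y_i$ by $Y_i+\kappa$ whenever

$$U_i\in W=\Big[\frac{j_0-\delta}{k},\frac{j_0+1+\delta}{k}\Big]. \tag{6}$$

The contaminated fraction is of order $1/k$. Put $\omega=2-\sqrt3$.

**Theorem 2.** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. Assume (C1)–(C5) with $p=1$ and $Z\equiv1$. Fix $\delta\in(0,\delta_0]$ and contaminate the data as in (6).*

*(a) Suppose that $E\varepsilon^2<\infty$, and fix $0<\omega_-<\omega<\omega_+$. There are constants $C_1,C_2$ such that, w.h.p., for all $\kappa>0$ every median regression fit satisfies*

$$C_1^{-1}\kappa\,\omega_-^{|j-j_0|}\le\sup_{I_j}|\hat\beta-\beta_0|\le C_1\kappa\,\omega_+^{|j-j_0|} \tag{7}$$

*for all $j$ with $C_2\le j\le k-C_2$ and $\kappa\,\omega_-^{|j-j_0|}\ge C_2$.*

*(b) Let $\ell$ be continuous with $\ell(x)/|x|\to1$ as $|x|\to\infty$. W.h.p., the sample is such that every choice of $\ell$-fits satisfies*

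$$\liminf_{\kappa\to\infty}\ \frac1\kappa\min_{0\le j<k}\sup_{I_j}|\hat\beta|>0,\qquad \liminf_{\kappa\to\infty}\frac{\|\hat\alpha\|}{\kappa}>0. \tag{8}$$

**Remark 2.** By (a), multiplying the size of the outliers by about $2+\sqrt3\approx3.73$ extends the damage by one knot interval on each side. Part (b) covers median regression and, after rescaling the loss, Huber's estimator. Under the same contamination, (4) shows that ESL satisfies

$$\min\{1,\sup_{I_j}|\hat\beta-\beta_0|^2\}\le C\Big\{e^{-c|j-j_0|}+\frac{(k+m)\log n}{n}+k^{-2r}\Big\}$$

for all $\kappa$ at once. By (5), its slope estimate stays bounded as $\kappa\to\infty$.

## 4 Concluding remarks

ESL and median regression perform similarly in the experiments of [4], but clustered outliers separate them. A bounded loss can give up a few knot intervals at a bounded cost and then return to the data. The absolute loss can instead prefer a damped oscillation that never ends.

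The results have some limits. Theorem 1 concerns global near-maximizers, and it does not assert that a Newton–Raphson iteration finds one. Both theorems use the Gaussian and independence assumptions in (C2). Theorem 2 is proved for a varying intercept, cubic splines and the windows (6). We make no claim for other degrees or windows, or for median regression with $p>1$.

## Appendix

Put $N=n/k$, $T(x)=\min(x^2,1)$ and $\rho(x)=1-e^{-x^2/h}$. We write $\sum_{I_j}$ for a sum over $\{i:U_i\in I_j\}$, and $\|s\|_j$ for the supremum norm of $s$ on the $j$th knot interval. We set $\|s\|_j=0$ if that interval lies outside the domain.

Let $B$ be the cardinal cubic B-spline supported on $[-2,2]$, so that $B(0)=2/3$ and $B(\pm1)=1/6$. The functions $B(ku-i)$, $-1\le i\le k+1$, form a basis of $\mathcal S$. The norm of the four coefficients active on the $j$th interval is comparable to $\|s\|_j$, with absolute constants. The standard concentration, contraction and Vapnik–Chervonenkis (VC) inequalities used below can be found in [19].

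**Lemma 1.** *If a bounded sequence satisfies $H_l\le C_0(H_{l+1}-H_l)+E_l$ with $E_l\ge0$ for all $l\ge1$, then $H_l\le\sum_{i\ge0}q^iE_{l+i}$, where $q=C_0/(1+C_0)$.*

**Proof.** Iterate $H_l\le qH_{l+1}+E_l$. □

Let $V$ be the matrix with rows $V_i^T$, and let $\mathcal V$ be its column space, which has dimension $m$ almost surely. Put $\Gamma=(\langle X_i,\alpha_0\rangle)_{i\le n}$. Let $R$ be the projection of $\Gamma$ onto $\mathcal V^\perp$, and let $\Pi$ be the orthogonal projector onto $R^\perp$.

**Lemma 2.** *(i) W.h.p., $\|R\|^2/n=b_n^2\le C/m$ and $\max_j\sum_{I_j}R_i^2\le CN$.*

*(ii) On an enlarged probability space there is an $n\times(m+1)$ standard Gaussian matrix $G$, independent of $(Z_i,U_i,\varepsilon_i)_{i\le n}$, whose column space contains $\mathcal V$ and $\Gamma$.*

*(iii) Likewise, there is an $n\times m$ standard Gaussian matrix $\tilde G$, independent of $(R,(Z_i,U_i,\varepsilon_i)_{i\le n})$, such that $\mathcal V$ is the column space of $\Pi\tilde G$.*

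**Proof.** For an orthogonal matrix $O$, the substitution $X_i\mapsto\sum_lO_{il}X_l$ preserves the law of the curves and leaves $\hat K$ unchanged. It maps $(V,\Gamma)$ to $(OV,O\Gamma)$. Hence the span of $\mathcal V$ and $\Gamma$ is uniformly distributed given its dimension. Also, given $R$, the space $\mathcal V$ is uniform among the $m$-dimensional subspaces of $R^\perp$. This proves (ii) and (iii).

Next, $\|R\|^2/n=b_n^2\le\hat\lambda_{m+1}\|\alpha_0\|^2\le\|\alpha_0\|^2\operatorname{tr}\hat K/m$. The direction of $R$ is that of a standard Gaussian vector independent of the $U_i$, so chi-squared tail bounds complete (i). □

**Lemma 3.** *W.h.p., for all $j$ and all $s\in\mathcal S^p$, the interval $I_j$ contains at least $cN$ observations, $\sum_{I_j}(1+\|Z_i\|^2)\le CN$, and*

$$cNT(\|s\|_j)\le\sum\nolimits_{I_j}T(Z_i^Ts(U_i))\le CNT(\|s\|_j). \tag{A1}$$

**Proof.** By Chebyshev's inequality, the first two assertions fail for some $j$ with probability $O(k/N)=o(1)$. They imply the upper bound in (A1).

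Given $U\in I_j$, the variable $Z^Ts(U)$ has second moment at least $c\|s\|_j^2$ and fourth moment at most $C\|s\|_j^4$. By the Paley–Zygmund inequality, $|Z^Ts(U)|\ge c\|s\|_j$ with conditional probability at least $c$. On $I_j$ these events form a VC class of bounded dimension. Their empirical frequencies are therefore all at least $c/2$, except with probability $Ce^{-cN}$. A union bound over $j$ finishes the proof. □

Write $f_i(s)=Z_i^T(\beta_0-s)(U_i)$. At the parameter $(s,\gamma)$, the $i$th uncontaminated residual is $\varepsilon_i+f_i(s)+G_i^T\theta$, where $G\theta=\Gamma-V\gamma$.

**Lemma 4.** *W.h.p., the following hold for all $s\in\mathcal S^p$. For all $\theta$, with $t_i=f_i(s)+G_i^T\theta$ and $\Lambda=(k+m)\log n$,*

$$c\sum_iT(t_i)-C\Lambda\le\sum_i\{\rho(\varepsilon_i+t_i)-\rho(\varepsilon_i)\}\le C\sum_iT(t_i)+C\Lambda. \tag{A2}$$

*For all $j$ and all $\|\theta\|\le1$, with $f_i=f_i(s)$, $e_i=\varepsilon_i+G_i^T\theta$ and $\Lambda_\theta=(1+m\|\theta\|^2)\log n$,*

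$$c\sum\nolimits_{I_j}T(f_i)-C\Lambda_\theta\le\sum\nolimits_{I_j}\{\rho(e_i+f_i)-\rho(e_i)\}\le C\sum\nolimits_{I_j}T(f_i)+C\Lambda_\theta. \tag{A3}$$

**Proof.** *Means.* The density $g$ of $e_i$ is symmetric and unimodal, because convolution preserves this property. The function $D_\theta(x)=E\{\rho(e_i+x)-\rho(e_i)\}$ is even, and for $x\ge0$,

$$D_\theta'(x)=\int_0^\infty\rho'(t)\{g(t-x)-g(t+x)\}\,dt\ge0.$$

Write the law of $e_i$ as a mixture of uniform laws on intervals $[-A,A]$. Then $D_\theta''(0)=E\{\rho'(A)/A\}>0$. This second derivative is continuous in $\|\theta\|$, and $\rho$ and its first three derivatives are bounded. Hence $cT\le D_\theta\le CT$ uniformly for $\|\theta\|\le1$.

*Discretization.* By (C3), there is a power $M\ge4n$ of $n$ with $P(|\varepsilon|>M/4)\le n^{-2}$. W.h.p., $|\varepsilon_i|\le M/4$ and $\|G_i\|\le n$ for all $i$. Clip each $t_i$ or $f_i$ to $[-M,M]$ and round it to a multiple of $1/n$. This changes each summand, its conditional mean, and the corresponding value of $T$ by $O(1/n)$.

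When a vector ranges over an affine space of dimension $d$, its rounded version takes at most $n^{Cd}$ values, since it is determined by a position relative to $n^C$ hyperplanes. In (A3) we may also restrict $\theta$ to an $n^{-2}$-net of the unit ball, of size at most $n^{Cm}$.

*Deviations.* For (A2), condition on all $(Z_i,U_i,G_i)$. The summands are independent, have means $D_0(t_i)$, and are bounded by $CT(t_i)^{1/2}$. Hoeffding's inequality and a union bound give a uniform deviation of at most $C\{\Lambda\sum_iT(t_i)\}^{1/2}$. This yields (A2).

For (A3), condition on all $(Z_i,U_i)$. Split each summand into $\rho(\varepsilon_i+f_i)-\rho(\varepsilon_i)$ and a mixed second difference. On $I_j$ the first part involves only $4p$ parameters, so its centered sum is uniformly at most $C\{\log n\sum_{I_j}T(f_i)\}^{1/2}$.

The second part is bounded by $C|G_i^T\theta|T(f_i)^{1/2}$. After centering, it is sub-Gaussian with scale $C\|\theta\|T(f_i)^{1/2}$. Its centered sum is thus uniformly at most $C\|\theta\|\{m\log n\sum_{I_j}T(f_i)\}^{1/2}$. The full summand has mean $D_\theta(f_i)$, and (A3) follows. □

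**Proof of Theorem 1.** By (C4) and spline approximation [18], there is $s_0\in\mathcal S^p$ with $\sup_u\|s_0(u)-\beta_0(u)\|\le Ck^{-r}$. Let $\Delta$ be the expression in braces in (5), and let $\hat\theta$ correspond to $\hat\gamma$.

*Step 1: the functional term.* Contamination changes $Q_n$ by at most $\iota$ at any parameter. Compare the fit with $(s_0,\gamma_0)$, where $\Gamma-V\gamma_0=R$. By (A2),

$$\sum_iT\big(f_i(\hat\beta)+G_i^T\hat\theta\big)\le Cn\Delta.$$

For fixed $(s,\theta)$, the event $|f_i(s)+G_i^T\theta|\ge\|\theta\|/2$ has probability at least $P(|N(0,1)|\ge1/2)>0.6$. These events belong to a VC class of dimension $O(k+m)=o(n)$. So, w.h.p., each of them occurs for at least $n/2$ indices. It follows that $T(\|\hat\theta\|/2)\le C\Delta$. For small $c_0$ and large $n$ this gives

$$\|\hat\theta\|^2\le C\Delta\le1.$$

Since $\|G\|\le2\sqrt n$ w.h.p., (5) follows. By Lemma 2(i) and (C5), we also have

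$$\frac{\Lambda_{\hat\theta}}N+k^{-2r}\le CE_0,\qquad E_0:=\frac{k\log n}{n}\Big(1+\frac{m\iota}n\Big)+k^{-2r}.$$

*Step 2: localization.* Put $g=\hat\beta-s_0$ and $A_j=T(\|g\|_j)$, and let $\iota_j$ be the number of outliers in $I_j$. Fix $j$ and $l\ge1$, and consider the block of intervals $I_i$ with $|i-j|<l$. Obtain $\tilde g$ from $g$ by deleting every B-spline that vanishes on the part of $[0,1]$ outside the block.

Then $\tilde g=g$ outside the block. Any remaining B-spline that is nonzero in the block is active on $I_{j-l}$ or $I_{j+l}$. Therefore

$$\sum_{|i-j|<l}T(\|\tilde g\|_i)\le C(A_{j-l}+A_{j+l}).$$

Compare $(\hat\beta,\hat\gamma)$ with $(s_0+\tilde g,\hat\gamma)$. Only observations in the block contribute to the difference of the criteria, and each outlier alters that difference by at most $2$. Apply (A3) to both splines, and then use (A1) and $T(x+y)\le2T(x)+2T(y)$. We obtain

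$$\sum_{|i-j|<l}A_i\le C(A_{j-l}+A_{j+l})+C\sum_{|i-j|<l}\Big(\frac{\iota_i}N+E_0\Big).$$

Lemma 1, with $H_l$ equal to the left side, gives $A_j\le C\sum_iq^{|i-j|}\iota_i/N+CE_0$. This implies (4). All the events used concern the uncontaminated sample, so the conclusion holds for all contaminations at once. □

For Theorem 2 we first work with integer knots. For $s=\sum_ia_iB(\cdot-i)$, put $\mathbf a_j(s)=(a_{j-1},a_j,a_{j+1})$. Define

$$\sigma(x)=(-1)^{\lfloor x\rfloor},\qquad S=\sum_i(-\omega)^iB(\cdot-i),\qquad\mathbf e=\mathbf a_0(S).$$

Since $\sigma$ is odd about each integer, $\int\sigma B(\cdot-i)=0$ for all $i$. The identity $\omega+\omega^{-1}=4$ gives $S(j)=0$ and $S'(j)=\sqrt3(-\omega)^j$. Also $S(x+1)=-\omega S(x)$, and $S(x)=\sqrt3\,x(1-x)(1-x+\omega x)$ on $[0,1]$. Hence $\sigma S=|S|$.

Let $\Phi=\sqrt3\sum_i(-\omega)^{|i|}B(\cdot-i)$, which equals $1$ at zero and $0$ at the other integers. Put

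$$s^*=\frac{\Phi+\Phi(\cdot-1)}{1+3\omega/4},\qquad y_\delta=\mathbf 1_{[-\delta,1+\delta]},\qquad J_\delta(s)=\int_{\mathbb R}|y_\delta-s|.$$

On $[2,\infty)$, $s^*$ is a negative multiple of $S$.

**Lemma 5.** *If $s_\delta$ minimizes $J_\delta$ among integrable cubic splines with integer knots, then $s_\delta\to s^*$ coefficientwise as $\delta\downarrow0$.*

**Proof.** We have $J_0(s)\ge\int\sigma(y_0-s)=1$, with equality exactly when $\sigma(y_0-s)\ge0$ almost everywhere. The function $\Phi+\Phi(\cdot-1)$ is symmetric about $1/2$. It equals $1+3\omega x(1-x)$ on $[0,1]$, and on $[1,2]$ it has the nonnegative Bernstein coefficients $1,\ 1-\omega,\ \omega-\omega^2,\ 0$. Thus $s^*$ minimizes $J_0$.

For any minimizer $s$ of $J_0$, the sign condition gives $s\le1$ on $[0,1]$, $s(0),s(1)\in[0,1]$, and $s(j)=0$ at all other integers. An integrable spline is determined by its values at the integers, by diagonal dominance. Hence $s=s(0)\Phi+s(1)\Phi(\cdot-1)$, and

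$$\{s(0)+s(1)\}\Phi(1/2)=s(1/2)\le1.$$

Equality forces $s'(1/2)=0$, and hence $s(0)=s(1)$, because $\Phi'(1/2)=3\omega/4-3/2\ne0$. So $s^*$ is the unique minimizer of $J_0$ that maximizes $s(0)+s(1)$.

Now $J_\delta(s)-J_0(s)$ is the integral of $|1-s|-|s|$ over $[-\delta,0]\cup[1,1+\delta]$. The $s_\delta$ are bounded in $L^1$. By Fatou's lemma, any coefficientwise limit point $s$ minimizes $J_0$. Moreover,

$$J_\delta(s_\delta)-J_0(s_\delta)\le J_\delta(s^*)-J_0(s^*).$$

Dividing by $\delta$ and passing to the limit gives $s(0)+s(1)\ge s^*(0)+s^*(1)$. Hence $s=s^*$. □

Call $s=\sum_{i\ge-1}a_iB(\cdot-i)$ *minimal* if $\sum|a_i|<\infty$ and $\int_0^\infty|s|$ cannot be decreased by changing finitely many $a_i$ with $i\ge2$. By density, summable changes cannot decrease it either. The next lemma shows that multiples of $S$ attract nearby minimal splines.

**Lemma 6.** *There are absolute constants $L\in\mathbb N$ and $\tau_1,C>0$ with the following property. If $s$ is minimal and $\|\mathbf a_0(s)-\mathbf e\|\le\tau\le\tau_1$, then $\sup_i|a_i-(-\omega)^i|\le C\tau$, and*

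$$\mathbf a_L(s)=(-\omega)^Lt(\mathbf e+z)\quad\text{with }|t-1|\le C\tau,\ \|z\|\le\tau/2.$$

**Proof.** Put $d_i=a_i-(-\omega)^i$ and $g_0=\sum_{|i|\le1}d_iB(\cdot-i)$. The integral $\int_0^\infty\sigma s$ does not depend on the $a_i$ with $i\ge2$. Minimality therefore gives

$$\int_0^\infty(|s|-\sigma s)\le\int_0^\infty\{|S+g_0|-\sigma(S+g_0)\}\le2\int_0^3|g_0|\mathbf 1\{|S|\le|g_0|\}\le C\tau^2,$$

where the last step uses that the zeros of $S$ are simple.

Let $M_j=\sup_{[j-1,j+1]}|s|$ for $j\ge1$. On one side of $j$, the sign of $\sigma$ is opposite to that of $s(j)$, and $|s'|\le CM_j$ there. Consequently, with $0/0=0$,

$$\sum_{j\ge1}s(j)^2/M_j\le C\tau^2. \tag{A4}$$

Minimality also gives $\int_0^\infty|s|\le C$. Thus $M_j\le C$ and $|s(j)|\le C\tau$. Since $d_{j-1}+4d_j+d_{j+1}=6s(j)$, diagonal dominance yields $\sup_i|d_i|\le C\tau$. In particular, $M_j\le C(\omega^j+\tau)$.

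Consider any sequence of such splines with $\tau\to0$. Along a subsequence, $(s-S)/\tau$ converges coefficientwise to a spline $g$ with coefficients bounded by $C$. By (A4), $|g(j)|\le C\omega^{j/2}$ for $j\ge1$.

Fix $i\ge2$. For small $\tau$, $s$ is nonzero almost everywhere on $[i-2,i+2]$, so minimality implies

$$\int(\operatorname{sign}s-\sigma)B(\cdot-i)=0.$$

On this interval the two signs differ only next to the integers $j$, on pieces of length $\tau|g(j)|/(\sqrt3\,\omega^j)+o(\tau)$. There their difference is $2\operatorname{sign}s(j)$. Dividing by $\tau$, we find that $u_j=g(j)\omega^{-j}$ satisfies

$$u_{i-1}+4u_i+u_{i+1}=0,\qquad i\ge2.$$

The bound $|u_j|\le C\omega^{-j/2}$ excludes the solution $(-\omega)^{-j}$. Hence $g(j)=A(-\omega^2)^j$ for $j\ge1$, with $|A|\le C$. Solving the three-term recurrence for the bounded coefficients of $g$ shows that they equal

$$A'(-\omega)^j-\tfrac35A(-\omega^2)^j,\qquad j\ge0,$$

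with $|A'|\le C$. Therefore

$$\mathbf a_L(s)=(-\omega)^L\{(1+\tau A')\mathbf e+\tau\,O(\omega^L)+o(\tau)\},$$

where the constant in $O(\omega^L)$ is absolute. Choose $L$ so that this term has norm at most $1/4$. Then no sequence of counterexamples with $\tau\to0$ exists, which proves the lemma. □

We next transfer these facts to approximate minimizers on an interval $[-k_1,k_2]$ with integer endpoints. Fix bounds $0<w_-\le w_+$. A measure $\mu$ on this interval is *$\eta$-regular* if there are $w_j\in[w_-,w_+]$ such that $|w_{j+1}-w_j|\le\eta$ and $|\mu(J)-w_j|J||\le\eta$ for all intervals $J\subset[j,j+1]$. For small $\eta$, this implies $\int_j^{j+1}|s|\,d\mu\asymp\|s\|_j$ for all splines $s$.

A spline $s$ is *$F$-optimal* if

$$\int_a^b|y_\delta-s|\,d\mu\le\int_a^b|y_\delta-\tilde s|\,d\mu+(b-a)F$$

for all integers $a<b$ in the domain and all splines $\tilde s$ that equal $s$ outside $[a,b]$.

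**Lemma 7.** *There is an absolute $\delta_0\in(0,1)$ such that, given $\delta\in(0,\delta_0]$, $w_\pm$ and $0<\omega_-<\omega<\omega_+$, there are $\eta,C>0$ with the following property. Suppose that $k_1,k_2\ge1/\eta$, that $\mu$ is $\eta$-regular, and that $s$ is $F$-optimal, where*

$$F\le F_0+\eta\min_{|j|\ge2}\|s\|_j,\qquad F_0\le\eta, \tag{A5}$$

*and the minimum is over intervals of the domain. Then $s$ is nonconstant on each knot interval in $[-1,2]$, and*

$$C^{-1}\omega_-^j\le\|s\|_j\le C\omega_+^j$$

*whenever $0\le j\le k_2-1/\eta$ and $F_0\le\eta\omega_-^j$. The symmetric statement holds for $j<0$.*

**Proof.** *Step 1: a priori bounds.* Let $j\ge2$. Delete the B-splines that vanish on the domain outside $[j,j+l]$, as in the proof of Theorem 1. By $F$-optimality,

$$\sum_{j\le i<j+l}\|s\|_i\le C\{\|\mathbf a_j(s)\|+\|s\|_{j+l}+lF\}.$$

The same comparison applies to the block $|i|<l$, where $\int y_\delta\,d\mu\le C$. Lemma 1 then gives

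$$\sum_{j\le i<j+l}\|s\|_i\le C\{\|\mathbf a_j(s)\|+lF\},\qquad\sum_{|i|<l}\|s\|_i\le C(1+lF). \tag{A6}$$

Combining this with (A5), we get for small $\eta$

$$F\le2F_0+C\eta\min\{1,\|\mathbf a_j(s)\|\},\qquad 2\le j<k_2. \tag{A7}$$

Fix $\tau_0\le\tau_1/2$ so small that $4C\tau_0\le\omega^{L+1}$, where $C$ and $L$ are the constants of Lemma 6.

*Step 2: near the window.* Take any sequence of instances with $\eta\to0$. Then $F\to0$ by (A7). By (A6), along a subsequence $s$ converges coefficientwise to an integrable spline, while $\mu$ converges locally to a positive multiple of Lebesgue measure. The limit spline cannot be improved by changing finitely many coefficients, so it minimizes $J_\delta$.

By Lemma 5, we can therefore choose $\delta_0$, and then $\eta$, so that $a_{-2},\dots,a_4$ lie within any prescribed absolute distance of the coefficients of $s^*$. In particular, we can ensure that $s$ is nonconstant and of size $\asymp1$ on each knot interval in $[-1,3]$, and that

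$$\mathbf a_3(s)=t_0(\mathbf e+z_0),\qquad|t_0|\asymp1,\quad\|z_0\|\le\tau_0.$$

*Step 3: comparison with a minimal spline.* For every $\zeta>0$ there is $\eta'>0$ with the following property. Suppose that $\mu$ is $\eta'$-regular, $3\le j\le k_2-1/\eta'$, $\mathbf a_j(s)=t(\mathbf e+z)$ with $t\ne0$ and $\|z\|\le\tau_0$, and $F\le\eta'|t|$. Then the coefficients of $s(j+\cdot)/t$ with indices $-1,\dots,L+1$ are within Euclidean distance $\zeta$ of those of a minimal spline.

Indeed, along any sequence with $\eta'\to0$, the first bound in (A6) provides a subsequence with an integrable limit. Passing to the limit in $F$-optimality shows that this limit is minimal.

*Step 4: induction.* Let $j_l=3+lL$, and write $\mathbf a_{j_l}(s)=t_l(\mathbf e+z_l)$. As long as Step 3 applies, Lemma 6 allows us to choose $t_{l+1}$ and $z_{l+1}$ with

$$\|z_{l+1}\|\le\|z_l\|/2+C\zeta,\qquad|t_{l+1}/t_l|=\omega^L\{1+O(\|z_l\|+\zeta)\}.$$

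For small $\zeta$, the choice of $\tau_0$ also gives $\|s\|_i\asymp|t_l|$ for $j_l\le i<j_{l+1}$. The bound $\|z_l\|\le\tau_0$ is preserved, and $\|z_l\|\le2^{-l}\tau_0+C\zeta$. Thus

$$|t_l|=\omega^{lL}\exp\{O(1+l\zeta)\}.$$

Choose $\zeta$ so that this lies between $c\,\omega_-^{j_l}$ and $C\omega_+^{j_l}$. If $F_0\le\eta\omega_-^{j_l}$, then (A7) gives $F\le C\eta|t_l|$. For $\eta$ small compared with $\eta'$, Step 3 therefore applies throughout the stated range. The reflection $x\mapsto1-x$ handles $j<0$. □

We return to the sample, with $p=1$ and $Z\equiv1$, and put $y_i=\mathbf 1_W(U_i)$. For $\xi\in\mathbb R^n$, write $|\xi|_*=\max_jN^{-1}\sum_{I_j}|\xi_i|$. The last lemma shows that the fitted functional term is too small to interrupt the oscillation.

**Lemma 8.** *Let $\xi$ be a function of $R$ and $(U_i,\varepsilon_i)_{i\le n}$, and fix $\eta>0$. W.h.p., for all $\kappa>0$, every minimizer $(s,v)\in\mathcal S\times\mathcal V$ of*

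$$\sum_i|\kappa y_i+\xi_i-s(U_i)-v_i| \tag{A8}$$

*satisfies $|v|_*\le\eta\{|\xi|_*+\min_{|j-j_0|\ge2}\|s\|_j\}$, the minimum being over $0\le j<k$.*

**Proof.** Condition on $R$ and $(U_i,\varepsilon_i)_{i\le n}$, and write $v=\Pi\tilde G\theta$. Put $\chi_n=\{n(m+k\log n)\}^{1/2}$, which is $o(N)$ by (C5). Since $I-\Pi$ has rank at most one, w.h.p. $\|v-\tilde G\theta\|_1\le C\chi_n\|\theta\|$ for all $\theta$. Gaussian operator norm bounds on each $I_j$ then give $|v|_*\le C\|\theta\|$.

Let $r_i=\kappa y_i+\xi_i-s(U_i)$, and fix $M>0$. It suffices to show that, w.h.p., the average of $|r_i|$ over each $I_j$ is at least $M\|\theta\|/2$. Indeed, for $|j-j_0|\ge2$ that average is at most $C|\xi|_*+\|s\|_j$, and $M$ is arbitrary.

Suppose that the claim fails on $I_j$. Then $\theta\ne0$, and by Markov's inequality the set $J=\{i:U_i\in I_j,\ |r_i|\le M\|\theta\|\}$ has at least $cN$ elements. Let $\varsigma_i=\operatorname{sign}r_i$, with $\operatorname{sign}0=1$. We have the identity

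$$|r_i-v_i|-|r_i|=-\varsigma_iv_i+2(\varsigma_iv_i-|r_i|)_+.$$

Comparing $(s,v)$ with $(s,0)$ therefore gives

$$2\sum_{i\in J}(\varsigma_iv_i-M\|\theta\|)_+\le\varsigma^Tv. \tag{A9}$$

The pair $(\varsigma,J)$ is determined by $j$ and the signs of the $3n$ affine functions $r_i$, $r_i\pm t$ of $(\kappa,s,t)\in\mathbb R^{k+5}$. It thus belongs to a family of at most $n^{Ck}$ pairs that does not depend on $\tilde G$.

Fix one such pair, and consider the suprema over unit vectors $\theta$ of $|\varsigma^T\Pi\tilde G\theta|$ and of

$$\Big|\sum_{i\in J}(\varsigma_i\tilde G_i^T\theta-M)_+-|J|\,E(N(0,1)-M)_+\Big|.$$

Both have expectation at most $C\sqrt{nm}$, the second by symmetrization and contraction. Both are $\sqrt n$-Lipschitz functions of $\tilde G$. Gaussian concentration and a union bound show that, w.h.p., they are at most $C\chi_n$ for all pairs.

The left side of (A9) is then at least $(c_MN-C\chi_n)\|\theta\|$ with $c_M>0$, while the right side is at most $C\chi_n\|\theta\|$. This is impossible for large $n$. □

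**Proof of Theorem 2.** Use the coordinate $x=ku-j_0$, and let $\mu$ put mass $1/N$ at each transformed design point. The empirical distribution function of $U$ has uniform error $O_p(n^{-1/2})=o_p(1/k)$. By (C1), $\mu$ is therefore $\eta$-regular w.h.p., for every fixed $\eta$.

If $(s,v)$ minimizes (A8), the triangle inequality shows that $s/\kappa$ is $F$-optimal with $F=2(|\xi|_*+|v|_*)/\kappa$. By Lemma 8, the first inequality in (A5) holds w.h.p. for $s/\kappa$, with $F_0=3|\xi|_*/\kappa$.

(a) Median regression is problem (A8) with

$$s=\hat\beta,\qquad v=V\hat\gamma-(\Gamma-R),\qquad\xi_i=\beta_0(U_i)+\varepsilon_i+R_i.$$

By Lemma 2(i) and Chebyshev's inequality, $|\xi|_*\le C$ w.h.p. Lemma 7 now gives (7) for $\hat\beta$ in place of $\hat\beta-\beta_0$. Since $\beta_0$ is bounded, enlarging $C_1$ and then $C_2$ gives (7) itself.

(b) W.h.p., a spline is determined by its values at the $U_i$. Almost surely, the space of these value vectors meets $\mathcal V$ only at zero. Fix such a sample. We have $\ell(x)\ge|x|/2-C$, and $\ell(\kappa x)/\kappa\to|x|$ locally uniformly. Hence $(\hat\beta,V\hat\gamma)/\kappa$ stays bounded as $\kappa\to\infty$, and each limit point $(s,v)$ minimizes

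$$\sum_i|y_i-s(U_i)-v_i|. \tag{A10}$$

It suffices to show that, w.h.p., every minimizer of (A10) has $v\ne0$ and $\|s\|_j>0$ on all knot intervals.

Apply Lemmas 7 and 8 with $\xi=0$, $\kappa=1$ and $F_0=0$. By Lemma 7, $s$ is nonconstant on the three intervals that meet $W$. By Lemma 8, $v\ne0$ implies $\|s\|_j>0$ on all the other intervals. So it remains to exclude $v=0$.

Suppose that $v=0$. Then $s$ is $0$-optimal. If $s$ vanished on a knot interval to the right of $W$, optimality would make it vanish on all later intervals. Extend the domain to the right by more than $1/\eta$ intervals, extend $\mu$ by a suitable multiple of Lebesgue measure, and extend $s$ by zero. The extended spline is still $0$-optimal, since it costs nothing on the added intervals. Its vanishing now contradicts Lemma 7. The same argument applies on the left.

Consequently, the residuals $r_i=y_i-s(U_i)$ vanish for at most $6k$ indices.

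By linear programming duality, there is a vector $\varsigma^0\in[-1,1]^n$, depending only on the $U_i$, with the following property. For every minimizer of $\sum_i|y_i-s(U_i)|$ over $\mathcal S$, we have $\varsigma_i^0=\operatorname{sign}r_i$ whenever $r_i\ne0$. In our situation, $\|\varsigma^0\|^2\ge n-6k\ge n/2$.

Let $v^\circ$ be a uniformly chosen unit vector of $\mathcal V$. It is uniform on the unit sphere of $\mathbb R^n$ and independent of the $U_i$. Optimality of $v=0$ in the directions $\pm v^\circ$ gives $|\sum_{r_i\ne0}\varsigma_i^0v_i^\circ|\le\sum_{r_i=0}|v_i^\circ|$. Hence the event

$$\|\varsigma^0\|^2\ge n/2,\qquad|(\varsigma^0)^Tv^\circ|\le12k\|v^\circ\|_\infty \tag{A11}$$

occurs. However, $k\|v^\circ\|_\infty=O_p(k\sqrt{\log n/n})=o_p(1)$. Given the $U_i$, with $\varsigma^0\ne0$, the variable $\sqrt n\,(\varsigma^0)^Tv^\circ/\|\varsigma^0\|$ has the law of $\sqrt n\,v_1^\circ$, which tends to the standard normal law. So (A11) has probability tending to zero. This excludes $v=0$ and proves (8). □
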